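# Relaxation schemes for convex programs with an arbitrary subproblem solver, and a weakly polynomial algorithm for Helly's theorem

Claude

*Autonomous unpublished manuscript*

The schemes of Clarkson and of Adler and Shamir reduce a convex program with $n$ constraints and $d$ variables to subproblems with about $d^2$ constraints. Each subproblem must be solved exactly and have a unique optimum. We show that neither exactness nor uniqueness is needed. Suppose that a solver returns for each subproblem some $\varepsilon$-feasible, $\varepsilon$-optimal point ($\varepsilon\ge 0$), chosen in any way which depends only on the subproblem. For a feasible program whose constraints can be checked, an expected $O(d^3\log d\log n)$ calls on $O(d^2\log d)$ constraints solve the whole program with the same $\varepsilon$. If the answers are rational, of encoding length at most $L$, then subproblems with $d+1$ constraints suffice, with an expected $d^{O(1)}L\log n$ calls. Behind this is an algorithmic Helly theorem: given only an oracle which returns a common point, of length at most $L$, of any $d+1$ out of $n$ convex sets, a point common to all of them can be found deterministically in time polynomial in $n$, $d$ and $L$.

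*Key words:* Convex programming, randomized algorithms, Helly's theorem, constraint sampling, centerpoints, oracle complexity.

## 1. Introduction

This paper is concerned with reducing a convex program with $n$ constraints in $d$ variables to programs with few constraints, which are handed to a given solver. Clarkson [6] found such a reduction for linear programming, and Adler and Shamir [1] carried it over to convex programming. Their scheme draws $O(d^2)$ constraints according to weights, solves the relaxed problem, and doubles the weights of the violated constraints. It stops after an expected $O(d\log n)$ iterations.

Two restrictions have stayed with this method. The first concerns the solver, which has to return the exact and unique optimum of each subproblem. The later frameworks of LP-type problems [16, 2] and violator spaces [10] keep this requirement in the form of a locality axiom. A solver which stops at a tolerance, or which breaks ties inconsistently, is not covered. The second restriction is the size of the subproblems. With $d+1$ constraints per subproblem, the best published bound for general convex programs that we know of is $e^{O(\sqrt{d\log d})}\log n$ calls, again to an exact solver [16, 11].

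Without exactness and uniqueness, what remains is the algorithmic form of Helly's theorem. There are $n$ convex sets, an oracle returns *some* common point of any small subfamily, and we want a common point of all the sets. Avis and Houle [3] solved this problem with $O(n^{d+1})$ calls on $d+1$ sets, and we know of no better bound for their oracle. The methods of [12] do not apply directly, since the oracle supplies no separating hyperplanes and accepts no objective function. The scheme of [1] fails altogether. For example, assign distinct points of a sphere to the small subfamilies, and let each set be the convex hull of the points assigned to the subfamilies containing it. Then every answer violates *all* the constraints which were not submitted.

We prove the following. In (i) and (iii), the answer of the solver is assumed to depend only on the subproblem.

(i) For a feasible problem whose constraints can be checked, any solver for $O(d^2\log d)$ constraints can be used. The expected number of iterations remains $O(d\log n)$, each with $O(d^2\log d)$ calls. The answers may be arbitrary real vectors, and the solver's error does not grow (Theorem 3.2 and Corollary 5.1).

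(ii) If the answers are rational, with a known bound $L$ on their encoding length, the problem of Avis and Houle is solvable deterministically in time polynomial in $n$, $d$ and $L$ (Theorem 4.3). Together with the assumptions of (i), an expected $d^{O(1)}L\log n$ calls on $d+1$ constraints suffice (Theorem 4.4).

(iii) For fixed $d$ and real answers, their problem is solvable with an expected $O(n\log n)$ calls (Corollary 5.2).

Our schemes use the positions of the returned points, and not only the lists of violated constraints. Theorem 5.3 shows that a scheme which sees only these lists may need exponentially many calls.

The main tool for (i) replaces the sampling theorem of [1, Theorem 2.6]. A single answer may violate almost every constraint, but we show that every point lying deep inside the distribution of the answers violates few. The proof uses the radial isotropic position of Barthe and Forster [4, 9], and an estimate of the kind used for sampling subspaces of $L_1$ [19, 7]. For (ii) we run the ellipsoid method on a dual system in order to collect points. This device is well known [12, 17]; what we add is that $d+1$ sets always suffice to produce a cut.

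We have not been able to remove the dependence on $L$ from (ii). For real answers, our polynomial bounds need subproblems of size $O(d^2\log d)$.

Section 2 sets up the problem and proves the sampling theorem. The randomized scheme is in Section 3, and the reduction to $d+1$ constraints is in Section 4. Section 5 gives the consequences for specific problems and the lower bound. We close with some remarks in Section 6.

## 2. The problem and some preliminary results

Let $C_1,\dots,C_n\subset\mathbb R^d$ be convex sets, not necessarily closed or full-dimensional, where $n,d\ge2$. Put $N=\{1,\dots,n\}$ and $D=d+1$. For $Q\subset N$ put $C(Q)=\bigcap_{i\in Q}C_i$. Our problem is

$$(\mathrm H)\qquad\text{find } x\in C(N).$$

Convex programs are brought into this form in Section 5.

An *$m$-solver* is an oracle which receives a nonempty $Q\subset N$ with $|Q|\le m$. It returns a point $y(Q)\in C(Q)$, or reports that $C(Q)$ is empty. A *check* decides whether $x\in C_i$. We only ever check points $x$ in the convex hull of the solver's answers. Each result will say which of the following assumptions it needs.

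(A0) $C(N)\neq\emptyset$.

(A1) The answer $y(Q)$ depends only on $Q$.

(A2) Every answer is a rational vector of encoding length at most $L$, and $L\ge d$ is known.

A randomized solver can be made to satisfy (A1), by using independent random bits for each $Q$ and storing the answers.

All distributions below have finite support. The *depth* of a point $x$ in a distribution $\mu$ is the least value of $\mu(H)$ over the closed halfspaces $H$ containing $x$. It is attained with $x$ on the boundary of $H$. It is positive exactly when $x$ is in the convex hull of the support of $\mu$. Define

$$\Phi(\eta,m)=16\,(D/\eta)^2\exp\left(-\frac{\eta m}{134\,D}\right),$$

which decreases in both arguments. We use two known facts.

(F1) *Radial isotropic position* ([4, 9]; see [13] for this form). Let $v$ be a random nonzero vector in $\mathbb R^k$, with $\Pr(v\in U')<\dim U'/k$ for every subspace $U'\ne\{0\},\mathbb R^k$. Then there is an invertible linear map $A$ such that $u=Av/\|Av\|$ satisfies $E(uu^{\mathrm T})=I/k$.

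(F2) *Contraction* [14, proof of Theorem 4.12]. Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs, let $\Theta\subset\mathbb R^m$ be bounded, and let $F$ be convex and nondecreasing. Writing $t^+=\max(t,0)$,

$$E\,F\Big(\sup_{t\in\Theta}\sum_j\epsilon_jt_j^+\Big)\le E\,F\Big(\sup_{t\in\Theta}\sum_j\epsilon_jt_j\Big).$$

The first proposition says that every distribution has a point which is very likely to lie in the convex hull of $O(d\log d)$ samples. Applying the $\varepsilon$-net theorem to a centerpoint would give $O(d^2\log d)$. We allow a sample to be blank, denoted by $*$.

**Proposition 2.1.** *Let $X,X_1,\dots,X_m$ be independent and identically distributed in $\mathbb R^d\cup\{*\}$, with $\Pr(X\ne *)\ge\eta>0$. There is a point $c\in\mathbb R^d$ such that*

$$\Pr\big(c\notin\operatorname{conv}\{X_j\mid X_j\ne *\}\big)\le\Phi(\eta,m).$$

**Proof.** When $X\neq*$, put $v=(X,1)\in\mathbb R^D$. The event "$v\in U$" is understood to include $X\ne*$. Among the nonzero subspaces $U$ which maximize $\Pr(v\in U)/\dim U$, choose one of least dimension $k$. Let $\sigma$ be the maximum ratio. Comparison with $\mathbb R^D$ gives $\sigma\ge\eta/D$.

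Every proper nonzero subspace of $U$ has a strictly smaller ratio. So (F1) applies to $v$ conditioned on $v\in U$, and gives an isomorphism $A:U\to\mathbb R^k$. Set $u=Av/\|Av\|$ if $v\in U$, and $u=0$ otherwise. Then

$$\|u\|\le1,\qquad E(uu^{\mathrm T})=\sigma I. \tag{1}$$

Define $u_j$ from $X_j$ in the same way, and let $\bar u=E(u)$. The last coordinate of $A^{-1}\bar u$ is positive, so this vector is a positive multiple of some $(c,1)$. If $\bar u$ is in the cone generated by $u_1,\dots,u_m$, then applying $A^{-1}$ shows that $c$ is a convex combination of the non-blank $X_j$. It remains to bound the probability that $\bar u$ is outside this cone.

Let $\Gamma=\{z\in\mathbb R^k\mid E|z\cdot u|\le1\}$, and

$$Z=\sup_{z\in\Gamma}\Big(E(z\cdot u)^+-\frac1m\sum_{j=1}^m(z\cdot u_j)^+\Big).$$

If $\bar u$ is outside the cone, Farkas' lemma gives a $z$ with $z\cdot\bar u>0$ and $z\cdot u_j\le0$ for all $j$. Scale it so that $E|z\cdot u|=1$. Then $E(z\cdot u)^+=(1+z\cdot\bar u)/2>\frac12$, and hence $Z>\frac12$.

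Take $F(t)=(t-\frac14)^+$, and put $\xi=\sum_j\epsilon_ju_j$ with independent uniform signs $\epsilon_j$. Let $u_j'$ be independent copies of the $u_j$. By Jensen's inequality and symmetry, then by the convexity of $F$, and then by (F2),

$$\begin{aligned}E\,F(Z)&\le E\,F\Big(\frac1m\sup_{z\in\Gamma}\sum_j\epsilon_j\big((z\cdot u_j')^+-(z\cdot u_j)^+\big)\Big)\\&\le E\,F\Big(\frac2m\sup_{z\in\Gamma}\sum_j\epsilon_j(z\cdot u_j)^+\Big)\le E\,F\Big(\frac2m\sup_{z\in\Gamma}z\cdot\xi\Big).\end{aligned}\tag{2}$$

Let $z\in\Gamma$. By (1), $\sigma\|z\|^2=E(z\cdot u)^2\le\|z\|$, so $\|z\|\le1/\sigma$. Put $\tau=\sigma m/8$, and let the subscript $u$ indicate averaging over $u$ alone. Using (1) and $|u\cdot\xi|\le m$,

$$z\cdot\xi=\frac1\sigma E_u\big((z\cdot u)(u\cdot\xi)\big)\le\frac\tau\sigma+\frac m{\sigma^2}\Pr\nolimits_u(|u\cdot\xi|>\tau).$$

Since $2\tau/(m\sigma)=\frac14$, substituting in (2) gives

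$$\tfrac14\Pr(Z>\tfrac12)\le E\,F(Z)\le\frac2{\sigma^2}\Pr(|u\cdot\xi|>\tau).$$

For fixed $u$, the quantity $u\cdot\xi$ is a sum of $m$ independent terms. Each has mean zero, absolute value at most 1, and variance at most $\sigma$. By Bernstein's inequality,

$$\Pr(|u\cdot\xi|>\tau)\le2\exp\Big(-\frac{\tau^2}{2(m\sigma+\tau/3)}\Big)\le2e^{-\sigma m/134}.$$

Thus $\Pr(Z>\frac12)\le16\sigma^{-2}e^{-\sigma m/134}\le\Phi(\eta,m)$. □

The next proposition is the usual sampling lemma [6, 1, 11], in a form which allows empty intersections. We write $\operatorname{lexmin}K$ for the lexicographically smallest point of a nonempty polytope $K$.

**Proposition 2.2.** *Let $K_1,\dots,K_{r+1}$ be independent, identically distributed random polytopes in $\mathbb R^d$. The probability that $K_1\cap\dots\cap K_r$ is nonempty and its lexmin is outside $K_{r+1}$ is at most $D/(r+1)$.*

**Proof.** Call an index $k$ essential if the other $r$ polytopes intersect and the lexmin of their intersection is outside $K_k$. By symmetry, it is enough to show that at most $D$ indices are essential.

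If the $r+1$ polytopes have no common point, Helly's theorem gives at most $D$ of them with no common point. Every essential index is among these.

Otherwise let $x^*$ be the lexmin of the whole intersection. The points lexicographically smaller than $x^*$ form a convex set. By Helly's theorem, the intersection of some $d$ or fewer of the polytopes misses that set. Deleting any other polytope leaves the lexmin equal to $x^*$, so at most $d$ indices are essential. □

These two propositions give a way of finding a deep point. Let $r=16D$, let $s$ be the least positive integer with $\Phi(1,s)\le1/(8r)$, and let $\beta=1/(2s)$. Note that $s=O(d\log d)$.

The subroutine $\mathrm{DEEP}(\mu)$ draws $r$ groups of $s$ independent points from $\mu$. If the convex hulls of the groups have a common point, it returns the lexmin of their intersection. Otherwise it fails. Apart from the sampling, this amounts to $d$ linear programs with $O(rs)$ variables.

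**Proposition 2.3.** *With probability at least $\frac34$, $\mathrm{DEEP}(\mu)$ returns a point of depth at least $\beta$ in $\mu$.*

**Proof.** With probability at least $\frac78$, all $r$ hulls contain the point $c$ of Proposition 2.1, and then some point $x$ is returned.

Let $q(x)$ be the probability that the hull of a fresh group misses $x$. By Proposition 2.2 and Markov's inequality, a point with $q(x)>\frac12$ is returned with probability at most $2D/(r+1)\le\frac18$.

Suppose that $q(x)\le\frac12$, and let $H$ be a closed halfspace containing $x$. A group whose hull contains $x$ has a point in $H$. Therefore $s\,\mu(H)\ge\frac12$. □

We come to the main theorem of this section. Let $\pi$ be a probability distribution on $N$, and let $i_1,\dots,i_m$ be drawn from it independently. Under (A0) and (A1), let

$$\nu=\text{the distribution of }y(\{i_1,i_2,\dots,i_m\}),\qquad \nu_i=\text{the distribution of }y(\{i,i_2,\dots,i_m\}).$$

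**Theorem 2.4.** *Assume (A0) and (A1). Let $\eta>0$ satisfy $\Phi(\eta,m)\le\beta/2$, and let $x$ have depth at least $\beta$ in $\nu$. Then the set*

$$B=\{i\in N\mid \text{the depth of } x\text{ in }\nu_i\text{ is less than }\beta/(2m)\}$$

*contains every $i$ with $x\notin C_i$, and $\pi(B)<\eta$.*

**Proof.** If $i\notin B$, then $x$ is in the convex hull of the support of $\nu_i$, which lies in $C_i$. This proves the first claim.

Suppose that $\pi(B)\ge\eta$. For each $i\in B$ choose a vector $a_i$ with

$$\nu_i\{y\mid a_i\cdot(y-x)\le0\}<\beta/(2m).$$

Apply Proposition 2.1 with $X_j=a_{i_j}$ if $i_j\in B$, and $X_j=*$ otherwise. We obtain a fixed vector $c$ such that, except with probability at most $\beta/2$,

$$c\in\operatorname{conv}\{a_{i_j}\mid i_j\in B\}. \tag{3}$$

Let $y=y(\{i_1,\dots,i_m\})$. Conditioned on $i_j=i$, the distribution of $y$ is $\nu_i$. A union bound over $j$ shows that, except with probability less than $\beta/2$,

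$$a_{i_j}\cdot(y-x)>0\quad\text{for all }j\text{ with }i_j\in B. \tag{4}$$

Together, (3) and (4) give $c\cdot(y-x)>0$. Hence $\nu\{y\mid c\cdot(y-x)\le0\}<\beta$. In particular $c\ne0$, so this set is a closed halfspace containing $x$. This contradicts the depth of $x$. □

Thus, when $m$ is polynomial in $d$, a point of depth $\beta$ violates only an $O(d\log d/m)$ fraction of the constraints. For an exact solver with unique optima, [1, Theorem 2.6] gives a fraction of about $d/m$.

## 3. The randomized scheme

The scheme keeps the weights of [6, 1] and differs from that scheme in two places. First, the point examined in an iteration is a deep point of many answers, and not a single answer. Second, no optimal basis forces termination. We stop once every constraint has been violated only rarely, and then combine the points examined.

Let $m$ be the least positive integer with $\Phi(1/(4D),m)\le\beta/2$, so that $D\le m=O(d^2\log d)$. Let $T=\lceil6D\ln n\rceil$. The weight of constraint $i$ is $w_i$, and $W(Q)=\sum_{i\in Q}w_i$. The distributions $\nu$ and $\nu_i$ refer to the current probabilities $\pi_i=w_i/W(N)$. Drawing a point from either costs one call to the solver.

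**Algorithm DEEPOPT.**

*Input:* An $m$-solver and a checking routine for problem (H).

*Output:* A point of $C(N)$.

*Step 1.* Set $t\leftarrow0$, and $w_i\leftarrow1$ for all $i\in N$.

*Step 2.* Run $\mathrm{DEEP}(\nu)$. If it fails, repeat Step 2. Otherwise let $x$ be its output.

*Step 3.* Find $V=\{i\mid x\notin C_i\}$. If $V=\emptyset$, output $x$ and stop.

*Step 4.* If $W(V)\le W(N)/(2D)$, set $t\leftarrow t+1$, $x_t\leftarrow x$, $V_t\leftarrow V$, and double $w_i$ for every $i\in V$.

*Step 5.* If $t<T$, go to Step 2.

*Step 6.* Output a common point of the polytopes $P_i=\operatorname{conv}\{x_t\mid i\notin V_t\}$, $i\in N$.

An *iteration* begins with each execution of Step 2. It is *successful* if the algorithm stops in Step 3 or the test in Step 4 holds.

**Theorem 3.1.** *Under (A0) and (A1), the polytopes in Step 6 have a common point, and the output lies in $C(N)$. The expected number of iterations is $O(d\log n)$.*

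**Proof.** Whatever happened before, with probability at least $\frac34$ Step 2 gives a point of depth at least $\beta$ in $\nu$. Theorem 2.4 then gives $W(V)<W(N)/(4D)$, so the iteration is successful. Hence the expected number of iterations is at most $\frac43T$.

Suppose that Step 6 is reached, and let $k_i$ be the number of times that $w_i$ was doubled. Each successful iteration multiplies $W(N)$ by at most $1+1/(2D)$. Since $n\le e^{T/(6D)}$ and $\frac23<\ln2$,

$$2^{k_i}\le W(N)\le n\,e^{T/(2D)}\le e^{2T/(3D)}<2^{T/D}. \tag{5}$$

So each constraint belongs to fewer than $T/D$ of the sets $V_t$. For any $D$ or fewer constraints, some $V_t$ therefore contains none of them, and $x_t$ lies in all their polytopes. By Helly's theorem all the $P_i$ have a common point. Finally, $P_i\subset C_i$ by convexity. □

For the operation counts we use the fact that a linear program with real data can be solved in a number of arithmetic operations polynomial in its dimensions (see [15], which improves on a result of OpenAI). Under (A2), any polynomial linear programming algorithm will do, and gives bounds on bit operations with a further factor $L^{O(1)}$.

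**Theorem 3.2.** *Assume (A0) and (A1). Algorithm DEEPOPT solves (H) with an expected $O(d^3\log d\log n)$ calls to the solver, each on $O(d^2\log d)$ constraints. It uses an expected $O(dn\log n)$ checks and $n(d\log n)^{O(1)}$ further arithmetic operations.*

**Proof.** An iteration makes $rs=O(d^2\log d)$ calls and at most $n$ checks. It also solves $d$ linear programs of dimensions polynomial in $d$. By Theorem 3.1, only Step 6 remains to be considered.

The $P_i$ are given explicitly, so Clarkson's original method applies to them. Start again with unit weights. Draw $4D^2$ of the $P_i$ according to the weights, and compute the lexmin $x$ of their intersection. Find by linear programming which $P_i$ miss $x$. Stop if none does. Otherwise double their weights, provided that these sum to at most a $1/(2D)$ fraction of the total. By Proposition 2.2 and Markov's inequality, this condition holds with probability at least $\frac12$.

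As in the proof of Proposition 2.2, some $d$ or fewer polytopes determine $\operatorname{lexmin}\bigcap_iP_i$. Every doubling involves one of them, so by (5) there are fewer than $T$ doublings. Step 6 thus takes an expected $O((n+d)T)$ linear programs, of dimensions polynomial in $d$ and $T$. □

The checks can be replaced by further calls to the solver. Feasibility then need not be assumed.

**Theorem 3.3.** *Assume (A1) only. Using an $m$-solver and no checks, one can find either a point of $C(N)$ or a set $Q$ with $|Q|\le m$ and $C(Q)=\emptyset$. The expected number of calls is $O(d^5\log^3d\cdot n\log n)$, with $n(d\log n)^{O(1)}$ further arithmetic operations.*

**Proof.** Suppose first that (A0) holds, and put $\gamma=\beta/(2m)$. By the $\varepsilon$-net theorem [5], there is an

$$h=O\big((d/\gamma)\log(1/\gamma)\big)=O(d^4\log^3d)$$

with the following property. With probability at least $1-1/(8D)$, a sample of $h$ points from any distribution meets every closed halfspace of measure at least $\gamma$.

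Change Step 3 as follows. For each $i$, draw $h$ points from $\nu_i$, and put $i$ in $V$ unless $x$ is in their convex hull. It is still true that $i\notin V$ implies $x\in C_i$, so the output is correct.

Suppose that $x$ has depth at least $\beta$ in $\nu$, and let $B$ be as in Theorem 2.4. Each $i\notin B$ enters $V$ with probability at most $1/(8D)$. So with probability at least $\frac12$ we have $\pi(V\setminus B)\le1/(4D)$, and then $\pi(V)\le1/(2D)$. An iteration is therefore successful with probability at least $\frac38$, and the bounds follow.

In general, stop at the first report of an empty subproblem. For the analysis, imagine that each such report is replaced by the answer $y(Q)=0$ and that the run continues. This is a run on the sets

$$C_i'=\operatorname{conv}\{y(Q)\mid i\in Q,\ |Q|\le m\},$$

which satisfy (A0) by Helly's theorem. The same bounds therefore hold. If no empty subproblem is met, every $x$ accepted for constraint $i$ is a convex combination of points of $C_i$. The output then lies in $C(N)$. □

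## 4. Subproblems with $d+1$ constraints

We now assume (A2) and use a $(d+1)$-solver. For each $i$ we collect a finite set $Y_i$ of answers known to lie in $C_i$. The aim is to make the polytopes $\operatorname{conv}Y_i$ intersect.

As long as they do not, there are affine functions $\ell_1,\dots,\ell_n$ which sum to zero, with $\ell_i$ positive on $Y_i$. We search for such functions by the ellipsoid method, and use the solver to refute each candidate.

Let $p=(n-1)D$. A vector $z\in\mathbb R^p$ lists the coefficients of affine functions $\ell^z_1,\dots,\ell^z_{n-1}$ on $\mathbb R^d$. We put $\ell^z_n=-(\ell^z_1+\dots+\ell^z_{n-1})$. The first proposition selects the subproblem.

**Proposition 4.1.** *Given a rational $z$, one can find in polynomial time a nonempty $Q\subset N$ with $|Q|\le D$, such that every $y\in\mathbb R^d$ has $\ell_i^z(y)\le0$ for some $i\in Q$.*

**Proof.** Write $\ell^z_i(y)=a_i\cdot y+b_i$, and consider the linear program

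$$\text{minimize }\sum_i\lambda_ib_i\quad\text{subject to}\quad\sum_i\lambda_ia_i=0,\quad\sum_i\lambda_i=1,\quad\lambda\ge0.$$

The vector $(1/n,\dots,1/n)$ is feasible with value zero. Take a basic optimal solution, and let $Q$ be its support. Then $|Q|\le D$, and $\sum_{i\in Q}\lambda_i\ell_i^z$ is a nonpositive constant. □

The second proposition says that if the polytopes do not intersect, the unrefuted vectors $z$ fill a sizable volume. Put

$$M=D\,(dD2^L)^{dD},\qquad R=p(M+2),\qquad\rho=2^{-L}/(2n^2D).$$

**Proposition 4.2.** *Let $Y_1,\dots,Y_n$ be nonempty finite sets of rational points of encoding length at most $L$, with $\bigcap_i\operatorname{conv}Y_i=\emptyset$. Then the set*

$$K=\{z\in\mathbb R^p\mid\|z\|\le R,\ \ \ell_i^z(y)\ge0\text{ for all }i\in N,\ y\in Y_i\}$$

*contains a cube of side $2\rho$.*

**Proof.** By Helly's theorem there is an $S\subset N$ with $|S|\le D$ and $\bigcap_{i\in S}\operatorname{conv}Y_i=\emptyset$. By Farkas' lemma there are affine functions $\ell_i$, $i\in S$, which are nonnegative on the respective $Y_i$ and sum to the constant $-|S|$. Adding 1 to each gives a solution of

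$$\sum_{i\in S}\ell_i\equiv0,\qquad\ell_i(y)\ge1\quad(i\in S,\ y\in Y_i). \tag{6}$$

After one function is eliminated, (6) is a system of inequalities in at most $dD$ unknowns. Clearing denominators row by row gives integer entries of absolute value at most $2^L$. By Cramer's rule, (6) has a solution with all coefficients at most $M$ in absolute value.

For $i\notin S$ let $\ell_i$ be the constant $1/(2n)$. Subtract the sum of these constants, which is at most $\frac12$, from one $\ell_j$ with $j\in S$. The $n$ functions now sum to zero, and $\ell_i\ge1/(2n)$ on $Y_i$ for every $i$. Let $z$ be the corresponding vector.

Changing each coordinate of $z$ by at most $\rho$ changes each value $\ell_i^z(y)$, $y\in Y_i$, by at most $n\rho D2^L=1/(2n)$. It also keeps $\|z\|\le R$. □

We use the central-cut ellipsoid method in the following form [12, Theorem 3.2.1]. It starts from the ball of radius $R$ about the origin in $\mathbb R^p$. In each step it is given a rational halfspace whose boundary passes through the center of the current ellipsoid. After $k=O(p^2\log(R/\rho))$ steps, the ellipsoid has volume at most $\rho^p$ and contains every point of the ball which lies in all these halfspaces. The time is polynomial in $p$, $\log(R/\rho)$ and the encoding length of the normals.

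**Algorithm HELLY.**

*Input:* A $(d+1)$-solver for problem (H), and the bound $L$.

*Output:* A point of $C(N)$, or a set $Q$ with $|Q|\le d+1$ and $C(Q)=\emptyset$. (If any call reports an empty subproblem, output it and stop.)

*Step 1.* Set $Y_i\leftarrow\{y(\{i\})\}$ for all $i\in N$. Start the ellipsoid method.

*Step 2.* Let $z$ be the current center. Find $Q$ as in Proposition 4.1.

*Step 3.* Obtain $y=y(Q)$, and add $y$ to $Y_i$ for every $i\in Q$.

*Step 4.* Choose $i\in Q$ with $\ell_i^z(y)\le0$. Perform an ellipsoid step with the halfspace $\{z'\mid\ell_i^{z'}(y)\ge\ell_i^z(y)\}$.

*Step 5.* If fewer than $k$ steps have been performed, go to Step 2.

*Step 6.* Find a point of $\bigcap_i\operatorname{conv}Y_i$ by linear programming, and output it.

**Theorem 4.3.** *Assume (A2) only. Algorithm HELLY is correct. It makes $O(n^2d^2(d^2L+\log n))$ calls to the solver and no checks, and runs in time polynomial in $n$, $d$ and $L$.*

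**Proof.** The map $z'\mapsto\ell_i^{z'}(y)$ is linear and nonzero, and its nonzero coefficients are entries of $\pm(y,1)$. So Step 4 is a legitimate ellipsoid step.

Suppose that Step 6 is reached, and define $K$ from the final sets $Y_i$. Every $z'\in K$ lies in each halfspace used, because $\ell_i^{z'}(y)\ge0\ge\ell_i^z(y)$. Hence the volume of $K$ is at most $\rho^p$. By Proposition 4.2 the polytopes $\operatorname{conv}Y_i$ have a common point. Since $\operatorname{conv}Y_i\subset C_i$, this point is in $C(N)$.

There are at most $n+k$ calls, and $\log(R/\rho)=O(d^2L+\log n)$. All the linear programs have polynomial encoding length. □

**Theorem 4.4.** *Assume (A0), (A1) and (A2). Problem (H) can be solved with an expected $d^{O(1)}L\log n$ calls to a $(d+1)$-solver, $O(dn\log n)$ checks, and $n(dL\log n)^{O(1)}$ further bit operations.*

**Proof.** Apply HELLY to subfamilies of at most $m=O(d^2\log d)$ sets, passing single sets directly to the solver. This is an $m$-solver which satisfies (A1). Each of its answers costs $d^{O(1)}L$ calls, is a convex combination of answers of the given solver, and has encoding length $(dL)^{O(1)}$. Use it in Theorem 3.2. □

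## 5. Complexity results for specific problem classes

Consider the convex program

$$(\mathrm P)\qquad\text{minimize }f(x)\quad\text{subject to}\quad x\in G,\quad g_i(x)\le0,\quad i\in N.$$

Here $G\subset\mathbb R^d$ is a convex domain which is part of every subproblem, and $f,g_1,\dots,g_n$ are convex on $G$. Let $\mathrm P(Q)$ be the program which keeps only the constraints in $Q$.

For $\varepsilon\ge0$, an *$\varepsilon$-solution* of $\mathrm P(Q)$ is a point $x\in G$ such that $g_i(x)\le\varepsilon$ for all $i\in Q$, and $f(x)$ exceeds the optimal value of $\mathrm P(Q)$ by at most $\varepsilon$.

**Corollary 5.1.** *Let (P) be feasible and let $\varepsilon\ge0$. Suppose that a subroutine returns, for each subproblem submitted, an $\varepsilon$-solution which depends only on that subproblem. Then an $\varepsilon$-solution of (P) can be found with an expected $O(dn\log n)$ tests of the form $g_i(x)\le\varepsilon$, together with either of the following:*

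*(a) an expected $O(d^3\log d\log n)$ calls on $O(d^2\log d)$ constraints;*

*(b) if the answers satisfy (A2), an expected $d^{O(1)}L\log n$ calls on at most $d+1$ constraints.*

*The remaining work is as in Theorems 3.2 and 4.4, respectively.*

**Proof.** Let $f^*$ be the optimal value of (P), and put

$$C_i=\{x\in G\mid f(x)\le f^*+\varepsilon,\ g_i(x)\le\varepsilon\}.$$

The optimal value of $\mathrm P(Q)$ is at most $f^*$, so the subroutine returns a point of $C(Q)$. In particular any $D$ of the sets meet, and (A0) holds by Helly's theorem.

Every convex combination $x$ of answers lies in $G$ and has $f(x)\le f^*+\varepsilon$. For such a point, a check is just the test $g_i(x)\le\varepsilon$, and $f^*$ need not be known. Now apply Theorems 3.2 and 4.4. □

With $\varepsilon=0$, this gives an exact optimum from an exact solver which breaks ties in any fixed manner. The uniqueness and nondegeneracy assumptions of [1] are not needed.

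Next we take the problem of Avis and Houle [3] in fixed dimension, with real answers.

**Corollary 5.2.** *Let $d$ be fixed, and let a $(d+1)$-solver satisfying (A1) be the only access to the sets. An expected $O(n\log n)$ calls suffice to find a point of $C(N)$, or at most $d+1$ sets with no common point.*

**Proof.** Given $Q$ with $D<|Q|\le m$, call the solver on all the $D$-subsets $S$ of $Q$, and stop if some $C(S)$ is empty. Otherwise, any $D$ of the polytopes $\operatorname{conv}\{y(S)\mid i\in S\subset Q,\ |S|=D\}$, $i\in Q$, have a common point. So they all do, and linear programming gives a point of $C(Q)$. This is an $m$-solver which makes a constant number of calls. Apply Theorem 3.3. □

Every set must occur in some call before a common point can be guaranteed. So this bound is optimal up to the factor $\log n$.

Finally, call a scheme *violation-based* if all that it learns from a call is whether $C(Q)$ is empty and, if it is not, which sets contain $y(Q)$. The schemes of [6, 1] are of this kind. The next theorem should be compared with Theorem 4.3.

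**Theorem 5.3.** *Let $d+1\le q<n$. Suppose that a randomized violation-based scheme makes at most $t$ calls to a $q$-solver. Suppose also that, whenever $C(N)=\emptyset$, it submits an empty subproblem with probability at least $\frac12$. Then $t\ge\frac12(n/q)^{d+1}$. This holds even under (A1) and (A2), with $L=O(q\log n)$.*

**Proof.** Let $H_j=\{x\mid x_j\ge0\}$ for $j\le d$, and $H_D=\{x\mid\sum_jx_j\le-1\}$. These halfspaces have no common point. With $\mathbf 1$ the all-ones vector, put

$$v_j=\mathbf 1-(2d+1)e_j\quad(j\le d),\qquad v_D=\mathbf 1+(2d-1)e_1.$$

All these points lie on one sphere about the origin, of radius less than $3d$.

Rotate $v_j$ in the plane of the first two coordinates by the angles $2\arctan\big(l/(100dn^q)\big)$, for $l=1,\dots,n^q$. This gives $n^q$ distinct rational points of the sphere, of encoding length $O(q\log n)$. They are within distance $\frac12$ of $v_j$, so they lie in every $H_{j'}$ with $j'\ne j$.

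Choose $S=\{s_1,\dots,s_D\}\subset N$ uniformly at random. For each nonempty $Q$ with $|Q|\le q$ and $S\not\subset Q$, pick a $j$ with $s_j\notin Q$. Let $y(Q)$ be one of the rotations of $v_j$, using different points for different $Q$. Let $C_i$ be the convex hull of those points $y(Q)$ for which $i\in Q$.

Then $C_{s_j}\subset H_j$ for every $j$. So for $|Q|\le q$, the set $C(Q)$ is empty exactly when $S\subset Q$. Since the answers are distinct points of a sphere, $y(Q)\in C_i$ exactly when $i\in Q$.

A call therefore reveals only whether $S\subset Q$. Once the random bits of the scheme are fixed, its calls up to the first success form a fixed sequence. Hence it succeeds with probability at most

$$t\binom qD\Big/\binom nD\le t\,(q/n)^D. \qquad\square$$

## 6. Concluding remarks

1. The main question left open is whether $(nd)^{O(1)}$ calls on $d+1$ constraints, or even on $d^{2-\delta}$ constraints for a fixed $\delta>0$, suffice when the answers are arbitrary real vectors. An approximate version follows from Theorem 4.3. If the answers lie in $[-\Lambda,\Lambda]^d$, round them to a grid and apply HELLY to the $\varepsilon$-neighborhoods of the sets. For a feasible family, this gives a point within distance $\varepsilon$ of every set, with a number of calls polynomial in $n$, $d$ and $\log(\Lambda/\varepsilon)$.

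2. Our results concern sets and programs which are accessible through a given solver. They do not improve the running times known for explicitly given linear or quadratic programs.

3. Proposition 2.1 may be of independent interest. It says that every finitely supported distribution has a point which lies in the hull of $O(d\log(d/\delta))$ samples with probability $1-\delta$. For $\delta\le1/d$ this order is best possible, as the uniform distribution on the vertices of a simplex shows. It follows that $k$ random groups of $O(d\log(dk))$ points are likely to form a Tverberg partition (compare [18]). Proposition 2.3 finds a point of depth $\Omega(1/(d\log d))$ from one lexicographic linear program. For recent algorithms for centerpoints and Tverberg partitions, see [8, 20].

## References

[1] I. Adler and R. Shamir, "A randomized scheme for speeding up algorithms for linear and convex programming problems with high constraints-to-variables ratio," *Mathematical Programming* 61 (1993) 39–52.

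[2] N. Amenta, "Helly-type theorems and generalized linear programming," *Discrete and Computational Geometry* 12 (1994) 241–261.

[3] D. Avis and M.E. Houle, "Computational aspects of Helly's theorem and its relatives," *International Journal of Computational Geometry and Applications* 5 (1995) 357–367.

[4] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae* 134 (1998) 335–361.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM* 36 (1989) 929–965.

[6] K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM* 42 (1995) 488–499.

[7] M.B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015).

[8] G.D. da Fonseca and K. Dutta, "Centerpoints with few Radon points," arXiv:2611.32911 (2026).

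[9] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences* 65 (2002) 612–625.

[10] B. Gärtner, J. Matoušek, L. Rüst and P. Škovroň, "Violator spaces: Structure and algorithms," *Discrete Applied Mathematics* 156 (2008) 2124–2141.

[11] B. Gärtner and E. Welzl, "Linear programming — randomization and abstract frameworks," *Proceedings of the 13th Symposium on Theoretical Aspects of Computer Science* (1996).

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[13] M. Hopkins, D. Kane, S. Lovett and G. Mahajan, "Point location and active learning: Learning partitions almost optimally," *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science* (2020).

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).

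[15] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).

[16] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996) 498–516.

[17] C.H. Papadimitriou and T. Roughgarden, "Computing correlated equilibria in multi-player games," *Journal of the ACM* 55 (2008), Article 14.

[18] P. Soberón, "Robust Tverberg and colourful Carathéodory results via random choice," *Combinatorics, Probability and Computing* 27 (2018) 427–440.

[19] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the American Mathematical Society* 108 (1990) 363–369.

[20] "Exact Tverberg partitions and colorful Carathéodory in polynomial time," preprint, arXiv:2612.17339 (2026).
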